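# The Iteration Complexity of Multiple Probing in Convex Multiobjective Programming at Fixed Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a multiple probing procedure, the decision maker (DM) repeatedly selects the best of $P$ attainable criterion vectors. We ask how many iterations are needed for a convex problem with $k$ objectives, when the DM answers without error according to an unknown continuous, increasing, quasiconcave value function. Accuracy $\varepsilon\le 1/4$ is measured relative to the gains over the reservation levels. For $2\le P\le 2^k$, we give a randomized algorithm that succeeds with probability at least $2/3$ in $O(\varepsilon^{-2}k\ln(k/\varepsilon)/\ln P)$ iterations. A lower bound shows that, for fixed $\varepsilon$ and $\ln P\le k^{\alpha}$ with $\alpha<1$ fixed, the optimal number of iterations is $\Theta(k\ln k/\ln P)$. At fixed accuracy, selecting among $k$ vectors therefore takes no more iterations, up to a constant factor, than supplying a full tradeoff vector at each iteration. No vector shown violates a reservation level. When $P$ is polynomial in $k$, only vertices of Tchebycheff programs need be shown. For larger $P$, the algorithm also shows strictly dominated vectors. In both cases the vectors compared can be very close together.

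**Keywords:** multiobjective programming, interactive procedures, Tchebycheff method, multiple probing, reservation levels, query complexity

## 1 Introduction

A decision maker (DM) with several conflicting objectives can seldom write down a value function, but can usually point to the best of a few concrete outcomes. Multiple probing procedures rely on this ability. At each iteration they show $P$ criterion vectors and ask for the most preferred one. The Tchebycheff method of Steuer and Choo (1983) is the standard example. The algorithm MICA of Luque, Ruiz and Steuer (2010) adds reservation levels and generates its weights so that, in convex problems, these levels are respected. Neither method comes with a bound on the number of iterations needed to reach a nearly optimal solution.

Selection is only one of the styles of questioning that Luque et al. distinguish. Another, going back to Geoffrion, Dyer and Feinberg (1972), asks for local tradeoffs among all $k$ objectives. Such an answer contains $k-1$ real numbers, whereas a selection contains at most $\log_2P$ bits. Luque et al. nevertheless anticipate that a few procedures with a simple, uniform interface will come to do the work of many. This forecast raises three questions. How many selections are needed? How much is saved by showing more vectors at a time? Can selection keep pace with tradeoff elicitation?

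We answer these questions at fixed accuracy, for convex problems and continuous, increasing, quasiconcave value functions. No differentiability is assumed. If $\ln P\le k^\alpha$ for a fixed $\alpha<1$, the best randomized procedure needs

$$\Theta\left(\frac{k\ln k}{\ln P}\right)$$

iterations in the worst case. Pairwise comparisons thus take $\Theta(k\ln k)$ iterations, whereas the general-purpose bounds reviewed in Section 3 are at least quadratic in $k$ on these problems. Selections among $k$ vectors take $\Theta(k)$ iterations, and a procedure that receives one full tradeoff vector per iteration also needs $\Omega(k)$. With superpolynomial $P$, selection takes $o(k)$ iterations.

The last statement needs a separate idea. Near a given point the DM may care about only one objective, so that further nearby probes reveal nothing more. We arrange the vectors shown so that, in making one selection, the DM solves a penalized problem whose tradeoff vector is spread over many objectives. The same selection also samples that tradeoff vector.

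These results count questions put to an error-free DM. The constants are large, and the vectors compared can be very close together. The vectors shown are attainable but need not be nondominated, although the final solution is efficient.

Section 2 gives the model, and Section 3 reviews earlier work. Section 4 develops the ingredients of the algorithm and states the theorems. Section 5 lists the steps of the algorithm, Section 6 presents the example behind the lower bounds, and Section 7 concludes. The proofs are in the Appendix.

## 2 Formulation and Background Concepts

Consider the problem

$$\max\ f(x)=(f_1(x),\dots,f_k(x))\quad\text{subject to } x\in X, \tag{1}$$

with $k\ge2$, together with a reservation vector $r$. Vector inequalities, including strict ones, are componentwise. We write $\circ$ for the componentwise product, $\mathbf 1$ for the vector of ones, $e_i$ for the unit vectors, and $\|\cdot\|$ for the Euclidean norm. The letter $C$ denotes absolute constants that may change from one use to the next.

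Criterion vectors are measured from $r$. The *attainable* vectors are the members of

$$K=\{z\ge0\mid z\le f(x)-r\ \text{ for some } x\in X\}.$$

None of them violates a reservation level. The following conditions are assumed throughout.

1. $X$ is compact and convex, the $f_i$ are continuous and concave, and $f(x)>r$ for some $x\in X$.
2. The DM's value function $u:\mathbb R^k_+\to\mathbb R$ is continuous and quasiconcave, and $u(z)<u(z')$ whenever $z<z'$.
3. From any group of vectors shown, the DM selects one that maximizes $u$. Ties may be broken arbitrarily.

Thus $K$ is compact and convex, and $0\le z\le z'\in K$ implies $z\in K$. By continuity, $u$ is nondecreasing. We always take $0<\varepsilon\le1/4$.

**Definition 1.** A vector $z\in K$ is *$\varepsilon$-final* if $u(z)\ge u((1-\varepsilon)z')$ for every $z'\in K$.

In other words, no solution is preferred to $z$ once a fraction $\varepsilon$ of its gains over the reservation levels is removed. This notion depends neither on the units of the objectives nor on the scale of $u$.

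**Definition 2.** A *$P$-probing procedure* knows $X$, $f$ and $r$, and may randomize. At each iteration it shows at most $P$ members of $K$ and is told which one is selected. $N(k,P,\varepsilon)$ is the least $N$ such that, for every problem with $k$ objectives, some procedure stops within $N$ iterations and, for every DM, returns an $\varepsilon$-final vector with probability at least $2/3$.

For $v>0$, take the weights $\lambda_i=1/v_i$ in the Tchebycheff program with reference point $r$ (see Wierzbicki (1980)):

$$\max\ \alpha\quad\text{subject to}\quad\lambda_i(f_i(x)-r_i)\ge\alpha\ \ (i=1,\dots,k),\quad x\in X. \tag{2}$$

If $\alpha(v)$ is the optimal value, we call $T(v)=\alpha(v)v$ the *T-vertex* of (2). It is the largest multiple of $v$ in $K$, and so is weakly nondominated in $K$. It may be dominated by the criterion vector that a second, lexicographic stage would return.

Finally, we rescale the objectives so that the maximizer of $\prod_i z_i$ over $K$, the point of Nash (1950), is $\mathbf 1$. Its first-order optimality condition gives

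$$\mathbf 1\in K,\qquad\sum_i z_i\le k\quad(z\in K). \tag{3}$$

## 3 Overview of Influencing Work

Korhonen, Wallenius and Zionts (1984) use quasiconcavity to discard discrete alternatives after pairwise comparisons. For linear value functions, Shao et al. (2023) obtain a bound of $O(k\ln(k/\varepsilon))$ comparisons.

The published bounds that we know for nonlinear problems come from general convex optimization. Protasov (1996) uses $O(k^2\ln k\ln(1/\varepsilon))$ function values. Lee, Sidford and Vempala (2018) use $k^2$ membership and value queries, up to logarithmic factors. Under regularity assumptions on the preferences, Scheinberg and Xiong (2026) use $kD^2/\varepsilon^2$ comparisons, again up to logarithmic factors. Here $D$ is the initial Euclidean distance to the optimal set, which is of order $\sqrt k$ in the example of Section 6. Zhang et al. (2026) show that nearly $k^2$ function values are necessary for general convex minimization at high accuracy. For smooth convex functions, Saha et al. (2024) gain a factor $\ln P$ by reading several signs from one selection. We use a variant of their device.

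From MICA we take the idea that convex combinations should be formed of the *reciprocals* of the weights. Our update is a mirror descent step (Nemirovski and Yudin (1983)) driven by sampled coordinates, as in Grigoriadis and Khachiyan (1995). Randomizing the base point to avoid kinks follows Lee et al. (2018). Rescaling coordinates by stable or exponential variables comes from data stream algorithms (Indyk (2006), Jayaram and Woodruff (2018)). One step is a Bernoulli factory in the sense of Keane and O'Brien (1994). The example of Section 6 is modelled on the hidden-permutation problem studied by Afshani et al. (2019), in which the answers are numerical scores.

## 4 Theoretical Foundations of the Algorithm

Let $\zeta=\varepsilon/8$ and $\beta=\zeta/20$. The algorithm maintains a *working vector* $w\in(1-2\zeta)K$. It measures displacements from $w$ in units of $b=w+\mathbf 1$.

The following objects are used only in the analysis. Let $a$ maximize $u$ over $(1-\varepsilon)K$. Then $z\in K$ is $\varepsilon$-final if and only if $u(z)\ge u(a)$. Put

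$$t=\frac{(1+\zeta)a+\zeta\mathbf 1}{1-\zeta},\qquad\rho_i=\frac{t_i+1}{b_i},\qquad d=(1-\zeta)(\rho-\mathbf 1).$$

The target $t$ does not depend on $w$. It lies in $(1-2\zeta)K$, since its numerator lies in $(1-6\zeta)K$. Also $w+b\circ d=(1+\zeta)a+\zeta b$, so

$$G=\{z\mid\ |z-w-b\circ d|\le\zeta(a+b)\}=[\,a,\ (1+2\zeta)a+2\zeta b\,]. \tag{4}$$

Because $(1+2\zeta)(1-8\zeta)+4\zeta\le1$, the box $G$ lies in $K$. All of its members are $\varepsilon$-final.

We use two probing schemes. Each specifies a function $F$ on a space $\mathbb R^m$, a cube $Q$ of side $\beta$, and a finite *list* of criterion vectors for each point near $Q$. The parameters are an integer $s$ with $1\le s\le k$ and a probing radius $0<\delta\le\beta/4$.

**Scheme I.** Here $s=1$, $m=k$ and $Q=[4\beta,5\beta]^k$. The list of $y$ consists of the single vector $T(w+b\circ y)$. We put $F(y)=u(T(w+b\circ y))$ if $w+b\circ y>0$, and $F(y)=-\infty$ otherwise.

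**Scheme II.** Here $m=k+1$ and $Q=[4\beta,5\beta]^k\times[\beta,2\beta]$. For $\theta\ge0$, define the box

$$R(y,\theta)=\{z\mid\ |z-w-b\circ y|\le\theta b\},$$

and put

$$F(y,\theta)=\max\Big\{\min_{z\in R}u(z)\ \Big|\ \Delta\in\mathbb R^k,\ \ R=R\big(y+\Delta,\ \theta+\|\Delta\|_1/s\big)\subset K\Big\}. \tag{5}$$

We put $F=-\infty$ if $\theta<0$ or if no $\Delta$ qualifies. Thus the box may be moved, but it must grow in proportion to the move, and it is judged by its lower corner. The list of $(y,\theta)$ consists of the lower corners of the boxes

$$R\big(y+\Delta,\ \theta-\delta^2+\|\Delta\|_1/s\big)\subset K$$

for which $\Delta\in\delta^2\mathbb Z^k$ has fewer than $s$ nonzero components. A list this short suffices because (5) always has a sparse optimal move.

In either scheme, we call $\xi\in\mathbb R^m$ *poor* if $-\infty<F(\xi)<u(a)$. A *normal* at $\xi$ is a unit vector $n$ such that $n\cdot(\xi'-\xi)\ge0$ whenever $F(\xi')\ge F(\xi)$.

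**Lemma 1.** *In both schemes, the following hold.*

*(i) $F$ is Borel and quasiconcave. Moreover, $F\ge u(a)$ on a ball of radius $\zeta/4$ whose center is within distance $3k$ of every point of $Q$.*

*(ii) Every poor point has a normal.*

*(iii) If $\xi$ is within distance $\delta$ of $Q$, then $F(\xi)$ is finite and the list of $\xi$ is nonempty. The largest value of $u$ on the list lies between $F(\xi)$ and $F(\xi')$, for some $\xi'$ with $\|\xi'-\xi\|\le\delta^2$. In Scheme II the list has at most $(5k^2/\delta^2)^s$ members.*

The next lemma says that a normal points toward the target and is not concentrated on any one objective.

**Lemma 2.** *Let $n$ be a normal at a poor point of $Q$, and let $p_i=n_i/\|n\|_1$ for $i=1,\dots,k$. Then $|p_i|\le1/s$ for all $i$, and*

$$\sum_{i=1}^kp_i(\rho_i-1)\ \ge\ \frac{\zeta}{12}\Big(1+\sum_{i=1}^k|p_i|\rho_i\Big). \tag{6}$$

The algorithm learns about the normal through selections. A *menu* is a finite set of directions $h_1,h_2,\dots\in\mathbb R^m$ of norm at most 1. To *pose* it at $\xi$ is to show the union of the lists of the points $\xi+\delta h_j$. The *answer* is an index $j$ whose list contains the selected vector. The answer is *$\nu$-accurate for $n$* if $n\cdot h_j\ge n\cdot h_l-\nu$ for all $l$.

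**Lemma 3.** *Let $0<\nu<1$ and $\delta=(\varepsilon\nu^2/(C_0k))^2$, where $C_0$ is a sufficiently large absolute constant. Let $\xi$ be uniform in $Q$. With probability at least $1-\nu$, the following holds for all menus posed at $\xi$. If $\xi$ is poor and the selected vector is not $\varepsilon$-final, then the answer is $\nu$-accurate for every normal at $\xi$.*

Estimating the whole normal at every step would lead to a quadratic bound, so we only sample it. A *draw* from a unit vector $n$ is a random vector that equals $\operatorname{sign}(n_i)e_i$ with probability $|n_i|/\|n\|_1$.

**Lemma 4.** *Let $0<\varphi<1$. There are randomized routines (a) and (b), which pose menus and return a vector $g$, with the following property. For each unit vector $n\in\mathbb R^m$ there is a vector $g^*$, determined by $n$ and the routine's random numbers, that is distributed as a sum of $s$ independent draws from $n$. With probability at least $1-\varphi$, every sequence of answers that are $\nu$-accurate for $n$ yields $g=g^*$.*

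*(a) Here $s$ is arbitrary and $\nu=(\varphi/(3sm))^4/(3s)$. The routine poses one menu of $(2m)^s$ directions.*

*(b) Here $s=1$, and $\nu\in(0,\varphi]$ depends only on $m$, $P$ and $\varphi$. Each menu has at most $P$ directions. Whatever the answers, the expected number of menus is at most $1+10\lceil\log_2m\rceil/\lfloor\log_2P\rfloor$.*

We can now state the main results, under conditions 1 to 3.

**Theorem 1.** *Let $k\ge2$ and $0<\varepsilon\le1/4$.*

*(a) For every $P\ge2$, there is a $P$-probing procedure that shows only T-vertices, uses at most $C\varepsilon^{-2}k(1+\ln k/\ln P)$ iterations, and returns an $\varepsilon$-final vector with probability at least $2/3$.*

*(b) For $2\le P\le2^k$,*

$$N(k,P,\varepsilon)\le C\,\frac{k\ln(k/\varepsilon)}{\varepsilon^2\ln P}.$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for $0<\varepsilon\le1/4$ and $2\le P\le e^{ck}$,*

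$$N(k,P,\varepsilon)\ge c\,\frac{k\ln(k/\ln P)}{\ln P}.$$

*Proof.* The lemmas and both theorems are proved in the Appendix. □

**Corollary 1.** *Fix $0<\varepsilon\le1/4$ and $0<\alpha<1$. As $k\to\infty$, uniformly for $2\le P\le\exp(k^\alpha)$,*

$$N(k,P,\varepsilon)=\Theta(k\ln k/\ln P).$$

## 5 The Algorithm

The absolute constant $C_1\ge1$ below is fixed in the proof of Theorem 1. One pass through Steps 2 to 5 is called a *round*.

**Step 1. Initialization.** Rescale the objectives as in (3). If $P<(k/\varepsilon)^{C_1}$, or if only T-vertices are to be shown, use Scheme I and routine (b). Otherwise use Scheme II and routine (a), with

$$s=\left\lfloor\frac{\ln P}{C_1\ln(k/\varepsilon)}\right\rfloor.$$

Let $\eta=\zeta/48$, $H=\lceil5760k/(s\zeta^2)\rceil$ and $\varphi=1/(20H)$. Take $\nu$ from Lemma 4 and $\delta$ from Lemma 3. Let $w=0$.

**Step 2. Base point.** Let $b=w+\mathbf 1$. Choose $\xi$ uniformly in $Q$, and let the DM select from the list of $\xi$.

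**Step 3. Sampling.** Run the routine with fresh random numbers, posing its menus at $\xi$. Let $g$ be its output.

**Step 4. Incumbent.** Let the DM compare each vector selected in Steps 2 and 3 with the incumbent, and keep the preferred one. The first vector ever selected is the first incumbent.

**Step 5. Update.** Let $\tilde b_i=b_ie^{\eta g_i}$ for $i=1,\dots,k$. Replace $w$ by the solution of the convex program

$$\min\ \sum_{i=1}^k\left(\frac{w_i'+1}{\tilde b_i}-\ln(w_i'+1)\right)\quad\text{subject to } w'\in(1-2\zeta)K. \tag{7}$$

If fewer than $H$ rounds have been completed, go to Step 2.

**Step 6. Final solution.** Return the incumbent $z$. Maximizing $\sum_if_i(x)$ over $x\in X$ subject to $f(x)\ge r+z$ gives an efficient solution that is at least as good.

## 6 Illustrative Example

The lower bound already arises in a linear problem. Let $q=\lfloor k/2\rfloor$, $X=[-1,1]^q$ and $r=0$, with the objectives

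$$f_{j,+}(x)=1+x_j,\qquad f_{j,-}(x)=1-x_j\qquad(j=1,\dots,q).$$

If $k$ is odd, add the constant objective 1. Every $z\in K$ satisfies $z_{j,+}+z_{j,-}\le2$.

The DM cares about one objective $\sigma(j)\in\{+,-\}$ in each pair, and gives that pair a priority class $\kappa(j)\in\{1,\dots,B\}$. The value function is of weighted Tchebycheff type:

$$u(z)=\min_j\ 3^{-\kappa(j)}\left(z_{j,\sigma(j)}-\tfrac32\right). \tag{8}$$

It is concave and satisfies condition 2. The optimum has $z_{j,\sigma(j)}=2$ for all $j$. Since $\varepsilon\le1/4$, every $\varepsilon$-final vector has $u(z)\ge0$, that is,

$$z_{j,\sigma(j)}\ge\tfrac32\qquad(j=1,\dots,q). \tag{9}$$

A final solution thus reveals the $q$ signs, which by itself gives a lower bound of order only $k/\ln P$. The proof of Theorem 2 shows that a procedure cannot find the signs without also learning a constant fraction of the classes. This accounts for the additional logarithm.

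The same example gives the comparison with tradeoff elicitation. The argument adapts the classical one for the cube (see Nemirovski and Yudin (1983)).

**Proposition 1.** *Suppose that at each iteration a procedure names one vector $z\ge0$, and is told $u(z)$ and a supergradient of $u$ at $z$ chosen by the DM. If $k\ge66$, more than $q/3$ iterations are needed to return an $\varepsilon$-final vector with probability $2/3$ for all value functions (8).*

## 7 Conclusions

At fixed accuracy, and over the range of Corollary 1, showing $P$ vectors instead of two divides the optimal number of iterations by a factor of order $\ln P$. With $P=k$, selection needs no more iterations than tradeoff elicitation, up to a factor depending only on $\varepsilon$. In this sense, a single simple form of question has the power that Luque et al. anticipated.

Several matters are left open. Our lower bound does not determine the dependence on $\varepsilon$. When $\ln P$ is nearly linear in $k$, a gap of up to a factor $\ln k$ remains at fixed $\varepsilon$. For superpolynomial $P$, we have not shown that T-vertices alone suffice. Finally, the upper bounds do not cover nonconvex problems, procedures restricted to nondominated vectors, or a DM who cannot distinguish close alternatives.

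## Appendix

### Proof of Lemma 1

*Scheme I.* Let $v,v'>0$ satisfy $u(T(v))\ge\tau$ and $u(T(v'))\ge\tau$, and let $v''$ be a proper convex combination of them. Then $v''$ is a positive multiple of

$$z=(1-\mu)T(v)+\mu T(v')\in K$$

for some $0<\mu<1$. Hence $T(v'')\ge z$ and $u(T(v''))\ge\tau$. So $F$ is quasiconcave. It is Borel because $1/\alpha(v)$ is finite and convex, and therefore continuous, on the open orthant.

Suppose in addition that $u(T(v'))>\tau$. Then $u(\gamma T(v'))\ge\tau$ for some $0<\gamma<1$. Since $z>(1-\mu)T(v)+\mu\gamma T(v')$, we obtain the strict inequality $u(T(v''))>\tau$.

If $v=w+b\circ y$ is interior to $G$, then $T(v)\ge v>a$, so $F(y)\ge u(a)$. This covers the ball of radius $\zeta/4$ about $d$. By (3), $\|d\|\le\|t-w\|_1\le2k$, and (i) follows.

If a poor $y$ were interior to $\{F\ge F(y)\}$, it would be a proper convex combination of $d$ and a point of that set. The strict inequality above would give $F(y)>F(y)$. So this convex set has a supporting hyperplane at $y$, which proves (ii). Part (iii) holds with $\xi'=\xi$.

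*Scheme II.* We repeatedly use the inclusion

$$R(y',\theta')\subset R(y,\theta)\quad\text{whenever}\quad0\le\theta'\le\theta-\|y'-y\|_\infty. \tag{10}$$

Consider the triples $(y,\theta,\Delta)$ with $\theta\ge0$ whose box in (5) lies in the convex set $K\cap\{u\ge\tau\}$. They form a compact set. This set is also convex because, by convexity of $\|\Delta\|_1$, the box of a convex combination of two triples lies in the same combination of their boxes. Its projection is $\{F\ge\tau\}$. Hence the maximum in (5) is attained, and $F$ is Borel and quasiconcave. Taking $\Delta=0$ and using (4), we find $F\ge u(a)$ on the ball of radius $\zeta/4$ about $(d,\zeta/2)$. This proves (i).

Decreasing $\theta$ with $\Delta$ fixed raises every component of the lower corner. So $F(y,\theta')<F(y,\theta)$ whenever $\theta'>\theta$ and $F(y,\theta)$ is finite. A poor point is therefore not interior to its upper level set, which proves (ii).

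Now let $(y,\theta)$ be within distance $\delta$ of $Q$. Then $\delta^2<\theta\le y_i$ and $y_i+\theta\le\zeta$ for all $i$. Also $w+\zeta b=(1+\zeta)w+\zeta\mathbf 1\in K$. Hence $\Delta=0$ qualifies in (5), and $F(y,\theta)$ is finite.

Let $\Delta$ be optimal in (5), and let $\mu$ be the $s$th largest of the numbers $|\Delta_i|$. Move every component of $\Delta$ toward zero by $\mu$, stopping at zero. Each component changes by at most $\mu$, while $\|\Delta\|_1/s$ falls by at least $\mu$. By (10), the new box lies inside the old one. The new $\Delta$ is therefore optimal too, and it has fewer than $s$ nonzero components.

Round this $\Delta$ toward zero into $\delta^2\mathbb Z^k$, and replace $\theta$ by $\theta-\delta^2$. By (10) the box shrinks again, and its lower corner is on the list. So the best value on the list is at least $F(y,\theta)$. By definition it is at most $F(y,\theta-\delta^2)$.

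Finally, the center of a box on the list lies in $K$, so $|\Delta_i|\le2k$ by (3). The list thus has at most $(k(4k/\delta^2+1))^s\le(5k^2/\delta^2)^s$ members. □

### Proof of Lemma 2

Let $A=\sum_i|p_i|a_i/b_i$. We first show that

$$p\cdot d\ge\frac\zeta4(A+1). \tag{11}$$

In Scheme I we have $\|p\|_1=1=s$. Apply the definition of a normal at $y$ to the points that correspond to the interior of $G$. This gives $p\cdot(d-y)\ge\zeta(A+1)$. Since $\|y\|_\infty\le\zeta/4$, (11) follows.

In Scheme II, write the normal at $(y,\theta)$ as $n=(\bar n,-\Gamma)$, and let $0<\mu\le\theta$. By (10), $F(y+\mu h,\theta-\mu)\ge F(y,\theta)$ whenever $\|h\|_\infty\le1$. Replacing an optimal $\Delta$ by $\Delta\mp s\mu e_i$ shows that $F(y\pm s\mu e_i,\theta-\mu)\ge F(y,\theta)$ as well. Consequently

$$\Gamma\ge\|\bar n\|_1\qquad\text{and}\qquad\Gamma\ge s|n_i|\quad(i=1,\dots,k).$$

The second inequality gives $|p_i|\le1/s$.

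By (4), $F(y',\zeta)\ge u(a)$ whenever $|y_i'-d_i|\le\zeta a_i/b_i$ for all $i$. Therefore

$$\bar n\cdot d\ \ge\ \zeta\sum_{i=1}^k|n_i|\frac{a_i}{b_i}+\Gamma(\zeta-\theta)+\bar n\cdot y\ \ge\ \zeta\sum_{i=1}^k|n_i|\frac{a_i}{b_i}+\frac\zeta2\Gamma,$$

where we used $\theta\le\zeta/4$ and $\|y\|_\infty\le\zeta/4$. Dividing by $\|n\|_1\le2\Gamma$ gives (11).

In both schemes $t_i+1\le2a_i+2$ and $b_i\ge1$, so $1+\sum_i|p_i|\rho_i\le3(A+1)$. Since $\rho-\mathbf 1=d/(1-\zeta)$, (11) implies (6). □

### Proof of Lemma 3

We first show that the normals near a random point nearly agree. Let $o$ be the center of the ball in Lemma 1(i). Put $\mu=4\delta/\zeta\le1/2$ and $\xi^+=(1-\mu)\xi+\mu o$.

Let $\xi_1$ be any poor point within distance $\delta$ of $\xi$. Then

$$\xi^+=(1-\mu)\xi_1+\mu\Big(o+\frac{1-\mu}{\mu}(\xi-\xi_1)\Big),$$

and the point in parentheses lies in the ball. Hence $F(\xi^+)\ge F(\xi_1)$. Also $\|\xi^+-\xi_1\|\le\Lambda$, where $\Lambda=3k\mu+\delta\le Ck\delta/\varepsilon$.

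Let $\ell=\sqrt\delta$, and let $h$ be a standard Gaussian vector in $\mathbb R^m$. Define

$$S_h=\{\xi'\mid F(\xi'+\ell h)<F(\xi')\text{ and }F(\xi'-\ell h)<F(\xi')\},\qquad\psi(\xi)=\Pr\nolimits_h(\xi^+\in S_h).$$

By quasiconcavity, two points of $S_h$ on a line parallel to $h$ are less than $\ell\|h\|$ apart. Otherwise a step of that length from the worse point toward the other would not decrease $F$.

The point $\xi^+$ is uniform in a cube of side $\beta'\ge\beta/2$. The projection of this cube along $h$ has volume $\beta'^{\,m-1}\|h\|_1/\|h\|$. By Fubini's theorem, $\Pr_\xi(\xi^+\in S_h)\le2\ell\|h\|_1/\beta$ for each $h$. Hence $\mathbb E\,\psi(\xi)\le2m\ell/\beta$.

Now let $n_1,n_2$ be normals at poor points $\xi_1,\xi_2$ within distance $\delta$ of $\xi$. If $n_1\cdot h>\Lambda/\ell$, then $n_1\cdot(\xi^+-\ell h-\xi_1)<0$, so

$$F(\xi^+-\ell h)<F(\xi_1)\le F(\xi^+).$$

Likewise, $n_2\cdot h<-\Lambda/\ell$ implies $F(\xi^++\ell h)<F(\xi^+)$. The event $n_1\cdot h>0>n_2\cdot h$ has probability equal to the angle between $n_1$ and $n_2$ divided by $2\pi$. The standard normal density is less than $1/2$. It follows that

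$$\|n_1-n_2\|\le\omega(\xi):=2\pi\big(\psi(\xi)+\Lambda/\ell\big).$$

Thus $\mathbb E(2\omega+\delta)\le Ck\sqrt\delta/\varepsilon\le\nu^2$ when $C_0$ is large. By Markov's inequality, $2\omega(\xi)+\delta\le\nu$ with probability at least $1-\nu$.

Suppose that this holds and that $\xi$ is poor, with normal $n$. Suppose also that the selected vector $z$ is not $\varepsilon$-final and has answer $j$. By Lemma 1(iii), there is a point $\xi'$ within distance $\delta^2$ of $\xi+\delta h_j$ such that, for every $l$,

$$F(\xi+\delta h_l)\le u(z)\le F(\xi').$$

So $\xi+\delta h_l$ is poor, and any normal $n'$ there satisfies $n'\cdot(h_j-h_l)\ge-\delta$. Therefore $n\cdot(h_j-h_l)\ge-\delta-2\omega(\xi)\ge-\nu$. □

### Proof of Lemma 4

*(a)* Take independent exponential variables $E_{li}$ of mean 1, for $l\le s$ and $i\le m$, and put $M=s/\min E_{li}$. For every choice of indices $i_l$ and signs $\sigma_l$, the menu contains

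$$\frac1M\sum_{l=1}^s\frac{\sigma_le_{i_l}}{E_{li_l}}.$$

The routine returns $g=\sum_l\sigma_le_{i_l}$ for the choice given by the answer.

Let $g^*$ correspond to the choice that maximizes the inner product with $n$. For each $l$, this choice minimizes $E_{li}/|n_i|$ and takes $\sigma_l=\operatorname{sign}(n_{i_l})$. The ratios are independent exponential variables with rates $|n_i|$, so $g^*$ is a sum of $s$ independent draws.

Let $\gamma=\varphi/(3sm)$. For fixed $l$, let $X_1<X_2\le\infty$ be the two smallest ratios. Then $X_1$ is exponential with rate $\|n\|_1\in[1,\sqrt m]$. Given $X_1$ and its index, $X_2-X_1$ is exponential with a smaller rate. Except with probability $e^{-1/\gamma}+\sqrt m\,\gamma\le2m\gamma$, we thus have $X_1\le1/\gamma$ and $X_2-X_1\ge\gamma$. In that case $1/X_1-1/X_2\ge\gamma^3/2$.

Also $M\le s/\gamma$, except with probability $sm\gamma$. So, with probability at least $1-\varphi$, the best direction beats every other by at least $\gamma^4/(2s)>\nu$.

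*(b)* We first obtain an exact draw from the signs of inner products $n\cdot h$. We then read many signs from one menu.

*Reduction to squares.* Let $W_1,\dots,W_m$ be independent, each the reciprocal of the square of a standard Gaussian variable. Then $\mathbb Ee^{-\lambda W_i}=e^{-\sqrt{2\lambda}}$. Using $1/S=\int_0^\infty e^{-\lambda S}d\lambda$, we get

$$\mathbb E\,\frac{n_i^2W_i}{\sum_jn_j^2W_j}=\int_0^\infty\frac{|n_i|}{\sqrt{2\lambda}}\,e^{-\|n\|_1\sqrt{2\lambda}}\,d\lambda=\frac{|n_i|}{\|n\|_1}.$$

Given $W$, it therefore suffices to choose $i$ with probability proportional to $n_i^2W_i$ and then ask for the sign of $n\cdot e_i$. We choose $i$ by halving the index set at most $\lceil\log_2m\rceil$ times.

*One halving.* Let the halves be $I$ and $J$, and put $V_I=\sum_{i\in I}n_i^2W_i$, and similarly $V_J$. We must keep $I$ with probability $V_I/(V_I+V_J)$. With fresh standard Gaussian variables $Z_i$, let $S_I=\sum_{i\in I}n_i\sqrt{W_i}Z_i$, and similarly $S_J$. The signs of $S_I+S_J$ and $S_I-S_J$ tell whether $|S_I|>|S_J|$. Two signs thus give one toss of a coin with probability of heads

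$$x=\frac2\pi\arctan\sqrt{V_I/V_J}.$$

The probability that we need is $\sin^2(\pi x/2)$.

Put $y=x(1-x)$. Since $(l+x)(l+1-x)=l(l+1)+y$, Euler's product for the sine gives

$$\frac{d}{dx}\sin^2\frac{\pi x}2=\frac\pi2\sin\pi x=\frac{\pi^2}2\,y\prod_{l\ge1}\Big(1+\frac y{l(l+1)}\Big)=\sum_{j\ge1}c_jy^j,\qquad c_j\ge0.$$

Let $M_j(x)$ be the probability that most of $2j+1$ tosses are heads. Then $M_j'(x)=(2j+1)\binom{2j}jy^j$. Integrating from 0, we obtain

$$\sin^2\frac{\pi x}2=\sum_{j\ge1}\chi_jM_j(x),\qquad\chi_j=\frac{c_j}{(2j+1)\binom{2j}j}.$$

Setting $x=1$ shows that $\sum_j\chi_j=1$. So we choose $j$ with probability $\chi_j$, and keep $I$ if most of $2j+1$ tosses are heads. The mean number of tosses is

$$\sum_j\frac{c_j}{\binom{2j}j}\le\sum_jc_j2^{-j}\le\frac{\pi^2}4e^{1/2}<4.5.$$

Including the final sign, the expected number of signs requested is at most $10\lceil\log_2m\rceil$, whatever the answers. Let $g^*$ be the output when all signs are correct.

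*A uniform margin.* Once its random numbers are fixed, the method is a finite binary decision tree. We normalize its query vectors $h$ to length 1. On the correct path, $V_I+V_J>0$ at every halving and $n\cdot h\ne0$ for every query, almost surely.

For each $n$, there is thus a $\mu_n>0$ such that, with probability at least $1-\varphi$, all queries on the correct path have $|n\cdot h|\ge8\mu_n$. On that event, every unit vector within distance $4\mu_n$ of $n$ follows the same path, with margin at least $4\mu_n$. By compactness of the sphere, there is one $\mu\in(0,1/4]$ such that, for every $n$, the margin is at least $4\mu$ with probability at least $1-\varphi$.

*Many signs from one menu.* Let $D=\lfloor\log_2P\rfloor$. At the current node of the tree, form for each string $\sigma\in\{\pm1\}^D$ the direction

$$\frac12\sum_{l=1}^D\mu^{l-1}\sigma_l\,h(\sigma_1,\dots,\sigma_{l-1}).$$

Here $h(\sigma_1,\dots,\sigma_{l-1})$ is the query that follows those answers, or 0 if the tree has ended. Suppose that the margin is at least $4\mu$. A string that first leaves the correct path at position $l$ has an inner product with $n$ that is smaller than that of the correct string by at least

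$$\frac12\mu^{l-1}\Big(8\mu-\frac{2\mu}{1-\mu}\Big)\ge2\mu^D.$$

With $\nu=\min(\mu^D,\varphi)$, a $\nu$-accurate answer therefore supplies the next $D$ correct signs. The bound on the number of menus follows. □

### Proof of Theorem 1

Define the potential

$$\Phi(b)=\sum_{i=1}^k\Big(\frac{t_i+1}{b_i}-1-\ln\frac{t_i+1}{b_i}\Big)\ge0.$$

Initially $b=\mathbf 1$, and $\Phi\le k$ by (3).

*The projection.* Let $w'$ solve (7), and put $b'=w'+\mathbf 1$. Then

$$\Phi(\tilde b)-\Phi(b')=\sum_i\Big(\frac1{\tilde b_i}-\frac1{b_i'}\Big)(t_i-w_i')+\sum_i\Big(\frac{b_i'}{\tilde b_i}-1-\ln\frac{b_i'}{\tilde b_i}\Big).$$

The first sum is nonnegative by optimality of $w'$, since $t$ is feasible in (7). The second is nonnegative term by term. Hence $\Phi(b')\le\Phi(\tilde b)$.

*One round.* The working vector takes only finitely many values. For each of them, fix a measurable choice of normals at the poor points of $Q$. Condition on the past and on a poor base point $\xi$ with normal $n$, and suppose that the update uses $g^*$. Then

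$$\Phi(\tilde b)-\Phi(b)=\sum_{i=1}^k\big(\rho_i(e^{-\eta g_i^*}-1)+\eta g_i^*\big).$$

The variable $|g_i^*|$ is binomial with parameters $s$ and $|p_i|$, and $s|p_i|\le1$ by Lemma 2. Using $e^x\le1+x+x^2$ for $|x|\le1$ twice, we find

$$\mathbb Ee^{-\eta g_i^*}\le\exp\big(s|p_i|(e^{-\eta\operatorname{sign}p_i}-1)\big)\le1-\eta sp_i+4\eta^2s|p_i|.$$

Since $\mathbb Eg_i^*=sp_i$ and $4\eta=\zeta/12$, inequality (6) gives

$$\mathbb E\,\Phi(b')-\Phi(b)\le-\eta s\sum_ip_i(\rho_i-1)+4\eta^2s\sum_i|p_i|\rho_i\le-\frac{s\zeta^2}{576}. \tag{12}$$

*All rounds.* Let $\mathcal A_h$ be the event that, in each of the first $h$ rounds, $\xi$ is poor and $g=g^*$. Let $\Phi_h$ be the potential after round $h$. On $\mathcal A_h$, it equals the nonnegative potential produced by $g^*$. Integrate (12) over the larger event that $\mathcal A_{h-1}$ holds and the $h$th base point is poor. This yields

$$\mathbb E[\Phi_h1_{\mathcal A_h}]\le\mathbb E[\Phi_{h-1}1_{\mathcal A_{h-1}}]-\frac{s\zeta^2}{576}\Pr(\mathcal A_h).$$

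Summing over $h$ gives $\Pr(\mathcal A_H)\le576k/(s\zeta^2H)\le1/10$.

By Step 4, the algorithm fails only if no selected vector is $\varepsilon$-final. In that case every base point is poor, by Step 2 and Lemma 1(iii). So either $\mathcal A_H$ occurs, or some round has a poor base point, no $\varepsilon$-final selection, and $g\ne g^*$. By Lemmas 3 and 4, the latter has probability at most $H(\nu+\varphi)\le1/10$. The algorithm thus fails with probability at most $1/5$.

*Part (a).* A round with $M$ menus takes at most $2(M+1)$ iterations. In Scheme I, Lemma 4(b) bounds the expected total by $C\varepsilon^{-2}k(1+\ln k/\ln P)$. Stopping at ten times this bound adds at most $1/10$ to the failure probability, which stays below $1/3$. All vectors shown are T-vertices.

*Part (b).* For every $s\le k$, the values of $\varphi$, $\nu$ and $\delta$ used with routine (a) are at least $(\varepsilon/k)^C$. So there is an absolute constant $C_1\ge1$ such that Scheme II shows at most

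$$(2k+2)^s(5k^2/\delta^2)^s\le(k/\varepsilon)^{C_1s}$$

vectors per iteration.

If $(k/\varepsilon)^{C_1}\le P\le2^k$, then the choice of $s$ in Step 1 satisfies $1\le s\le k$ and makes this number at most $P$. The number of iterations is at most $4H\le Ck\ln(k/\varepsilon)/(\varepsilon^2\ln P)$. If $P<(k/\varepsilon)^{C_1}$, the same bound follows from part (a). □

### Proof of Theorem 2

Use the example of Section 6 with $B=\lfloor\sqrt{q/\ln P}\rfloor$. For small enough $c$, the hypothesis $2\le P\le e^{ck}$ ensures that $q$ is large and that $\ln B\ge\max\{16,\frac14\ln(k/\ln P)\}$.

Choose all $\sigma(j)$ and $\kappa(j)$ independently and uniformly. Let the DM break ties in favor of the first vector shown. By averaging over a procedure's random numbers, it suffices to show that every deterministic procedure with

$$N\le\frac{q\ln B}{12\ln P}$$

iterations succeeds with probability less than $2/3$.

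Say that $z$ *passes class $l$* if $z_{j,\sigma(j)}>1$ for all $j$ with $\kappa(j)\le l$. If $z$ does not pass class $l$, then some term of (8) with $\kappa(j)\le l$ is at most $-3^{-l}/2$. Every term with $\kappa(j)>l$ is at least $-3^{-l}/2$. In that case, $u(z)$ is determined by the members and signs of the first $l$ classes.

List all vectors shown in order, followed by the output. The *pattern* of $z$ has $j$th entry $+$ if $z_{j,+}>1$, and $-$ otherwise. For $l=1,\dots,B$, let $\pi^l$ be the pattern of the first vector that passes class $l$. If there is none, and also for $l=0$, let all entries of $\pi^l$ be $+$.

Until a vector passing class $l$ appears, the answers depend only on the first $l$ classes. So does the property of passing class $l$. Hence $\pi^l$ is determined by the members and signs of the first $l$ classes. Condition on $\kappa$ and reveal the signs class by class. We see that the size of

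$$J=\{j\mid\pi^{\kappa(j)-1}_j\ne\sigma(j)\}$$

is binomial with parameters $q$ and $1/2$. By Hoeffding's inequality, $|J|\ge q/3$ except with probability $e^{-q/18}$.

Suppose that the procedure succeeds. By (9), its output passes every class. Since $z_{j,+}+z_{j,-}\le2$ on $K$, we then have $\pi^l_j=\sigma(j)$ for all $l\ge\kappa(j)$. Define

$$\hat\kappa(j)=\min\{l\ge1\mid\pi^l_j=\pi^{l+1}_j=\dots=\pi^B_j\}.$$

Then $\hat\kappa(j)=\kappa(j)$ for every $j\in J$.

The function $\hat\kappa$ is determined by the $N$ answers and the positions of $B$ vectors in the list. It therefore belongs to a fixed family of at most $P^N(PN+1)^B$ functions. Any fixed function agrees with $\kappa$ in at least $q/3$ places with probability at most $2^qB^{-q/3}$. The probability of success is thus at most

$$e^{-q/18}+P^N(PN+1)^B\,2^qB^{-q/3}.$$

We have $N\ln P\le(q/12)\ln B$ and $B\ln P\le q$. For large $q$, we also have $B\ln(N+1)\le2\sqrt{2q}\ln q\le q$. The logarithm of the second term is therefore at most $3q-(q/4)\ln B\le-q$, and the sum is less than $2/3$. The theorem follows, after decreasing $c$ if necessary. □

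### Proof of Proposition 1

Take $B=1$ and uniform random signs. Given $z$, the DM scans the $2q$ paired objectives in increasing order of their components in $z$, breaking ties by index. The scan stops at the first objective of the form $(j,\sigma(j))$. This objective determines $u(z)$ and a supergradient. We also tell the procedure the signs of all pairs met in the scan.

Each pair met for the first time stops the scan with probability $1/2$, independently of the past. If all $q$ pairs are met within $q/3$ iterations, then at most $q/3$ of these $q$ fair trials have stopped a scan. This has probability at most $e^{-q/18}$, which is less than $1/6$ for $q\ge33$. Otherwise some sign is still uniform, and (9) holds with conditional probability at most $1/2$. The probability of success is therefore less than $2/3$. □
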